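\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\W{\mathbb{W}}
\def\B{\mathcal{B}}
\def\D{\mathcal{D}}
\renewcommand\leq{\leqslant}
\renewcommand\geq{\geqslant}

\begin{document}

\title{The critical smoothness of stochastic recursions in Banach spaces.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $p(\B)$ and $r(\B)$ be the suprema of the Rademacher types and of the martingale types of a separable Banach space $\B$. We consider Euler recursions with bounded coefficients of parabolic class $C^\gamma$ ($1<\gamma<2$), driven by independent, centered, finite dimensional noise with bounded fourth moments. We show that they are Lipschitz in their starting point, in quadratic mean and uniformly in the number of steps, if $\gamma>\max\big(2/p(\B),\sqrt{2/r(\B)}\big)$, and that this can fail for every smaller $\gamma$. If $1<p<\sqrt2$, or if $1<p<2$ and $\B$ is UMD, stable type $p$ is equivalent to the Lipschitz well-posedness of It\^o equations of class $C^{2/p}$ among controlled solutions.
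\end{abstract}

\section{Introduction}

``How smooth must the coefficients of a stochastic equation be when its solution lives in a Banach space?'' For finite dimensional Brownian noise there are two classical answers. Lipschitz coefficients are enough in spaces of martingale type 2 (see the survey \cite{NVW}). Smoothness of any order greater than 2 is enough in every space, by the theory of rough paths \cite{Lyons,FH}. The first answer leaves out $L^p$ for $p<2$. The theory for UMD spaces asks for a randomized Lipschitz condition instead, because Hilbert spaces are the only ones in which all Lipschitz maps preserve stochastic integrability \cite{NV}.

Our aim is to locate the critical order of smoothness between 1 and 2, and to show that it is governed by the rates in the law of large numbers. We first fix the vocabulary.

Throughout, $(\B,\|\cdot\|)$ is a real separable Banach space with dual $\B'$, and $(\varepsilon_k)$ is a Rademacher sequence. For a random variable (r.v.) $Y$ we put $\|Y\|_2:=(\E\|Y\|^2)^{1/2}$.

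\begin{definition}
Let $1\leq p\leq2$.
\begin{enumerate}
\item $\B$ is of type $p$ if there is a constant $c$ such that
$$\Big\|\sum Y_k\Big\|_2\leq c\,\Big\|\Big(\sum\|Y_k\|^p\Big)^{1/p}\Big\|_2$$
for all finite sequences of independent centered r.v. It is of martingale type $p$ if this holds for all martingale differences. The suprema of these two sets of exponents are denoted by $p(\B)$ and $r(\B)$.
\item For $p<2$, $\B$ is of stable type $p$ if $p<p(\B)$. By \cite{MP}, this agrees with the definition through $p$-stable r.v.
\end{enumerate}
\end{definition}

Both type inequalities will be used in the following form, which may be applied conditionally and then integrated:
\begin{equation}\label{type}
\E\Big\|\sum_{k=1}^NY_k\Big\|^2\leq c^2N^{\frac2p-1}\sum_{k=1}^N\E\|Y_k\|^2 .
\end{equation}

\begin{remark}\label{facts}~
\begin{enumerate}
\item If $p(\B)\leq p<2$, then for every $N$ the unit ball contains $e_1,\dots,e_N$ such that $\|\sum a_ke_k\|\geq\frac12(\sum|a_k|^p)^{1/p}$ for all scalars $a_k$ (\cite{MP}, or chapter 9 of \cite{LT}). We call this an $\ell_p$-family.
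\item One has $1\leq r(\B)\leq p(\B)$. The two indices coincide for UMD spaces \cite{HNVW}, and $r(\B)>1$ if and only if $\B$ is superreflexive \cite{Pisier}.
\item If $\frac12<\theta<1/r(\B)$, then for arbitrarily large $N$ there are maps $v_k$ from $\{-1,1\}^{k-1}$ to the unit ball such that
$\|\sum_{k\leq N}\varepsilon_kv_k(\varepsilon_1,\dots,\varepsilon_{k-1})\|_2\geq N^\theta$ (\cite{Pisier}, section 3).
\item The space $\B^2:=\B\oplus_2\B$ and the closed subspaces of finite codimension in $\B$ have the same types and martingale types as $\B$.
\end{enumerate}
\end{remark}

Two earlier results suggest the exponent $2/p$.

\begin{theorem}[Hechner--Heinkel \cite{HH}]\label{thHH}
Let $1<p<2$. The space $\B$ is of stable type $p$ if and only if the partial sums $S_n$ of every independent centered sequence $(Y_k)$ with $\int_0^\infty\sup_k\mathbb P(\|Y_k\|>t)^{1/p}dt<\infty$ satisfy
\begin{equation}\label{series}
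\sum_n\frac{\E\|S_n\|}{n^{1+1/p}}<\infty,
\end{equation}
which means that $(S_n/n^{1/p})$ is a quasimartingale.
\end{theorem}

\begin{theorem}[Kalton--van Neerven--Veraar--Weis \cite{KNVW}]\label{thK}
Let $1<p<2$. If $\B$ is of type $p$ and $a>\frac1p-\frac12$, every $a$-H\"older function $[0,1]\to\B$ has a Wiener integral. If this conclusion holds for some $0<a<\frac1p-\frac12$, then $\B$ is of type $p$.
\end{theorem}

Suppose that $H$ is H\"older of order $\frac1p-\frac12$. Refining a Riemann sum of $\int H\,dW$ from $n$ to $2n$ intervals adds $n$ centered terms of size $n^{-1/p}$. The successive corrections therefore form a dyadic version of the series (\ref{series}). Now the derivative of the solution of $dX=\sigma(X)dW$ with respect to its starting point involves the integrand $D\sigma(X_t)$. If $\sigma$ is of class $C^\gamma$, this integrand has order $\frac{\gamma-1}2$, which equals $\frac1p-\frac12$ when $\gamma=2/p$.

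Here, however, the $n$ terms are only martingale differences. The stochastic sewing lemma of L\^e \cite{Le} handles such sums through martingale type, and so leads to the exponent $2/r(\B)$. We will show that for the solution of an equation they are much closer to being independent. The critical exponent of the Euler recursions turns out to be
$$\gamma(\B):=\max\left(\frac2{p(\B)},\sqrt{\frac2{r(\B)}}\right).$$
In particular martingale type plays no role above $\sqrt2$.

\section{The critical exponent and the spaces of stable type $p$.}

From now on $1<\gamma<2$ and $\alpha:=\gamma-1$.

\begin{definition}
Let $b,\sigma_1,\dots,\sigma_d$ map $[0,1]\times\B$ to $\B$. Write $\sigma w:=\sum w^i\sigma_i$ for $w\in\R^d$, and let $D$ be the Fr\'echet derivative in the space variable. The pair $(b,\sigma)$ is of class $C^\gamma$ if $b,\sigma_i,D\sigma_i$ are bounded and, for some $L$, with $\rho:=|t-s|^{1/2}+\|x-y\|$,
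\begin{gather*}
\|b(t,x)-b(s,y)\|\leq L\rho,\qquad\|D\sigma_i(t,x)-D\sigma_i(s,y)\|\leq L\rho^\alpha,\\
\|\sigma_i(t,x)-\sigma_i(s,x)\|\leq L|t-s|^{\gamma/2}.
\end{gather*}
\end{definition}

\begin{definition}
$\B$ has property $(L_\gamma)$ if for every $d$, every $(b,\sigma)$ of class $C^\gamma$ and every $M$ there is a constant $K$ with the following property. For all $n$ and all independent centered $\R^d$-valued $\xi_1,\dots,\xi_n$ with $\E|\xi_k|^4\leq M$, the recursion
\begin{equation}\label{rec}
X_0^x=x,\qquad X^x_{k+1}=X^x_k+\tfrac1n\,b\big(\tfrac kn,X^x_k\big)+\tfrac1{\sqrt n}\,\sigma\big(\tfrac kn,X^x_k\big)\xi_{k+1}
\end{equation}
satisfies $\|X_k^x-X_k^y\|_2\leq K\|x-y\|$ for all $x,y\in\B$ and $k\leq n$.
\end{definition}

\begin{definition}
Let $W$ be a $d$-dimensional Brownian motion with respect to a given filtration. A (controlled) solution of $dX=b\,dt+\sigma\,dW$ starting from $x$ is a continuous adapted process $(X_t)_{t\leq1}$ such that for all $f\in\B'$
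\begin{equation}\label{sde}
f(X_t)=f(x)+\int_0^tf(b(s,X_s))\,ds+\sum_i\int_0^tf(\sigma_i(s,X_s))\,dW^i_s,
\end{equation}
and such that for some $\beta>\frac12$ and $c<\infty$
\begin{equation}\label{control}
\|X_t-X_s-\sigma(s,X_s)(W_t-W_s)\|_2\leq c(t-s)^\beta\qquad(s<t).
\end{equation}
$\B$ has property $(W_\gamma)$ if every equation of class $C^\gamma$ has exactly one solution $X^x$ from each $x$, and $\sup_t\|X_t^x-X_t^y\|_2\leq K\|x-y\|$ with $K$ independent of $x,y$.
\end{definition}

\begin{remark}
Condition (\ref{control}) is a quadratic mean version of the usual requirement of rough path theory (see \cite{FH,FHL}). In martingale type 2 it follows from (\ref{sde}). Uniqueness always refers to processes satisfying both conditions.
\end{remark}

Here is our main result.

\begin{theorem}\label{main}
Let $\B$ be a separable Banach space and $1<\gamma<2$.
\begin{enumerate}
\item If $\gamma>\gamma(\B)$, then $\B$ has $(L_\gamma)$ and $(W_\gamma)$.
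\item If $\gamma<\gamma(\B)$, then $\B$ does not have $(L_\gamma)$.
\item If $\gamma\leq2/p(\B)$, then $\B$ has neither property, even for $b=0$ and $\sigma$ independent of time.
\item If $\gamma<2/p(\B)$, some equation of class $C^\gamma$ with $d=1$ has two solutions starting from $0$ with different laws.
\end{enumerate}
\end{theorem}

It gives the following companion to theorem \ref{thHH}.

\begin{theorem}\label{char}
Suppose that $1<p<\sqrt2$, or that $1<p<2$ and $\B$ is UMD. Then these three statements are equivalent:
\begin{enumerate}
\item $\B$ is of stable type $p$;
\item $\B$ has $(L_{2/p})$;
\item $\B$ has $(W_{2/p})$.
\end{enumerate}
\end{theorem}

Indeed, under either assumption $p<p(\B)$ implies $2/p>\gamma(\B)$, and the case $p\geq p(\B)$ is covered by assertion 3 of theorem \ref{main}.

\begin{remark}~
\begin{enumerate}
\item For $L^q[0,1]$ with $1\leq q\leq2$ one has $\gamma(\B)=2/q$. The critical exponent thus runs from the value 1 of It\^o's theory to the value 2 of Lyons' theory.
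\item When $\sqrt{2/r(\B)}>2/p(\B)$, two points are left open. We do not decide $(L_\gamma)$ at $\gamma=\gamma(\B)$. We also do not know whether $\gamma(\B)$ is then critical for $(W_\gamma)$, because our example for this term uses Rademacher noise.
\end{enumerate}
\end{remark}

\bigskip
\noindent\emph{Proof of theorem \ref{main}.}

The letters $c,C$ denote positive constants which may change from line to line. They never depend on $n$, on the starting points, or on the noise except through $M$.

Put $\tau:=1/n$. For an interval $I=[s,t]$ with endpoints in $\tau\Z\cap[0,1]$, let $\Phi_I:\B\to\B$ be the random map obtained by running (\ref{rec}) from time $s$ to time $t$. Summing over the steps in $I$, define
$$W_I:=\sqrt\tau\sum_k\xi_k,\qquad\W_I:=\tau\sum_{k<l}\xi_k\otimes\xi_l .$$
By Burkholder's inequality, $\E|W_I|^4\leq C|I|^2$ and $\E|\W_I|^4\leq C|I|^4$. If $I$ is cut into consecutive intervals $I'$ and $I''$, then
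\begin{equation}\label{chen}
W_I=W_{I'}+W_{I''},\qquad\W_I=\W_{I'}+\W_{I''}+W_{I'}\otimes W_{I''}.
\end{equation}
Let $\Gamma(t,x)(w\otimes w'):=\sum_{i,j}w^iw'^jD\sigma_j(t,x)\sigma_i(t,x)$. The map $\Gamma$ is bounded and $\alpha$-H\"older for $\rho$. Put
$$\Theta_I(x):=x+|I|\,b(s,x)+\sigma(s,x)W_I+\Gamma(s,x)\W_I .$$
Our first lemma is proved by Davie's method \cite{Davie}.

\begin{lemma}\label{taylor}
In every Banach space, $\|\Phi_I(x)-\Theta_I(x)\|_2\leq C|I|^{(\gamma+1)/2}$. In particular $\|\Phi_I(x)-x\|_2\leq C|I|^{1/2}$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{taylor}]
Let $R_I:=\Phi_I-\Theta_I$ and $h:=|I|$. Cut $I$ at a time $s'$, and put $y:=\Phi_{I'}(x)$. By (\ref{chen}),
\begin{align*}
R_I(x)-R_{I'}(x)-R_{I''}(y)={}&|I''|\big(b(s',y)-b(s,x)\big)+\big(\Gamma(s',y)-\Gamma(s,x)\big)\W_{I''}\\
&+\sum_jW^j_{I''}\big[\sigma_j(s',y)-\sigma_j(s,x)-D\sigma_j(s,x)\sigma(s,x)W_{I'}\big].
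\end{align*}
Let $\Delta:=y-x-\sigma(s,x)W_{I'}$. The bracket has norm at most $C(h^{\gamma/2}+\|\Delta\|+|W_{I'}|^\gamma)$. The noise in $I''$ is independent of the past, and $(h^{1/2}+a)^\alpha\leq h^{(\alpha-1)/2}(h^{1/2}+a)$ for $a\geq0$. Hence
\begin{equation}\label{defect}
\|R_I(x)-R_{I'}(x)-R_{I''}(y)\|_2\leq C\big(h^{(\gamma+1)/2}+h^{1/2}\|\Delta\|_2\big).
\end{equation}
Moreover $\|\Delta\|_2\leq Ch+\|R_{I'}(x)\|_2$.

Let $\tau_m:=2^m\tau$, and let $a_m$ be the supremum of $\|R_I(x)\|_2$ over all $x$ and all $I$ with at most $2^m$ steps. Then $a_0=0$ and
$$\frac{a_{m+1}}{\tau_{m+1}}\leq(1+C\tau_m^{1/2})\frac{a_m}{\tau_m}+C\tau_m^{\alpha/2}.$$
So $a_m\leq C\tau_m^{1+\alpha/2}$ as long as $\tau_m\leq2$.
\end{proof}

We now prove that $\gamma>\gamma(\B)$ implies $(L_\gamma)$. Choose $p$, $r$ and $\gamma_0=1+\alpha_0$ such that $\B$ has type $p$ and martingale type $r$, and
\begin{equation}\label{choice}
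1<\gamma_0<\gamma,\qquad\frac1p\leq\frac{\gamma_0}2,\qquad\frac1r\leq\frac{\gamma_0^2}2 .
\end{equation}
Two probabilistic lemmas are needed. The first uses no geometry and rests on Nemirovski's device of comparing $\ell_\infty^N$ with $\ell_q^N$.

\begin{lemma}\label{few}
Let $S=\sum d_k$ be a finite sum of $\B$-valued martingale differences, and let $\lambda$ be a r.v. taking at most $N$ values, $N\geq2$. Then
$$\E\|\E(S|\lambda)\|^2\leq C\log N\sum\E\|d_k\|^2 .$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{few}]
For each value $l$, choose a functional $f_l$ of norm one which norms $\E(S|\lambda=l)$. Then $\|\E(S|\lambda)\|\leq\E(\max_l|f_l(S)|\,|\lambda)$. For $q=\max(2,\log N)$, the norms of $\ell_\infty^N$ and $\ell_q^N$ differ by a factor at most $e$. Martingale differences in $\ell_q$ satisfy $\E\|\sum y_k\|^2\leq(q-1)\sum\E\|y_k\|^2$ (see \cite{Pinelis}). Apply this to $y_k=(f_l(d_k))_l$.
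\end{proof}

The second comes from the solution of Enflo's problem by Ivanisvili, van Handel and Volberg.

\begin{lemma}\label{enflo}
Let $(\omega_k,\omega_k')_{k\leq N}$ be independent pairs, each having the same law as the reversed pair. Let $\omega^{(k)}$ be obtained from $\omega=(\omega_1,\dots,\omega_N)$ by replacing $\omega_k$ with $\omega_k'$. If $F$ takes its values in a space of type $p$, then
$$\|F(\omega)-F(\omega')\|_2\leq CN^{1/p}\max_k\|F(\omega)-F(\omega^{(k)})\|_2 .$$
\end{lemma}

\begin{proof}[Proof of lemma \ref{enflo}]
Let $f$ be a vector valued function on $\{-1,1\}^N$, and let $\partial_kf$ be half the difference produced by changing the $k$-th sign. The main inequality of \cite{IHV} gives
$$\|f(\varepsilon)-\E f(\varepsilon)\|_2\leq\frac\pi2\sup_\zeta\Big\|\sum_k\zeta_k\partial_kf(\varepsilon)\Big\|_2,$$
where $\zeta$ ranges over the sequences of independent centered real r.v. of variance one which are independent of $\varepsilon$. By (\ref{type}),
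$$\E\|f(\varepsilon)-f(-\varepsilon)\|^2\leq CN^{\frac2p-1}\sum_k\E\|\partial_kf(\varepsilon)\|^2.$$
Take for $f(\varepsilon)$ the value of $F$ at the point whose $k$-th coordinate is $\omega_k$ or $\omega'_k$ according to the sign $\varepsilon_k$, and integrate over the pairs.
\end{proof}

Let $\Phi_I$ act on $\B^2$ coordinatewise, and consider the hypothesis
$$(H_m)\qquad\|\Phi_I(x)-\Phi_I(y)\|_2\leq2\|x-y\|\ \text{ for all $x,y$ and all $I$ with at most $2^m$ steps.}$$
Both $(H_m)$ and lemma \ref{taylor} pass to $\B^2$. The next estimate is the heart of the proof.

\begin{proposition}\label{key}
Assume (\ref{choice}) and $(H_m)$. Let $I=[s,t]$ have $2^m$ steps, let $z\in\B^2$ and $Z_u:=\Phi_{[s,u]}(z)$. If $v:[0,1]\times\B^2\to\mathcal L(\R^d,\B)$ is $\alpha$-H\"older for $\rho$ with constant one, then
$$\Big\|\sum_{u\in\tau\Z\cap[s,t)}\big(v(u,Z_u)-v(s,z)\big)W_{[u,u+\tau]}\Big\|_2\leq C|I|^{\gamma_0/2},$$
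where $C$ does not depend on $m$ or $v$.
\end{proposition}

\begin{proof}[Proof of proposition \ref{key}]
Let $h:=|I|$, and let $\D_j$ be the partition of $I$ into $2^j$ intervals of length $h_j:=2^{-j}h$. For such an interval $J$, denote by $J',J''$ its halves, by $s_J$ its left endpoint, and put $Z_J:=Z_{s_J}$. For $y\in\B^2$ define
$$d_J(y):=\big(v(s_{J''},\Phi_{J'}(y))-v(s_J,y)\big)W_{J''}.$$
The sum to be estimated equals $\sum_{j<m}\sum_{J\in\D_j}d_J(Z_J)$.

Fix $j<m$, and put $\delta:=h_j$ and $\eta:=(\gamma-\gamma_0)/2$. For $J\in\D_j$ the r.v. $d_J(y)$ is centered. Lemma \ref{taylor} and $(H_m)$ give $\|d_J(y)\|_2\leq C\delta^{\gamma/2}$ and
$$\|d_J(y)-d_J(y')\|_2\leq C\delta^{1/2}\min(\delta^{1/2},\|y-y'\|)^\alpha\leq C\delta^{\eta+1/2}\|y-y'\|^{\alpha_0}.$$

\emph{First step: labels.} Let $\kappa:=\lceil2/\delta\rceil^{-4}$. For $J\in\D_j$, obtain $\lambda_J$ by rounding each coordinate of $(W_J,\W_J)$ to a nearest point of $\kappa\Z\cap[-1/\kappa,1/\kappa]$. A coordinate $a$ moves by at most $\kappa(1+a^2)$, so the error is at most $C\kappa$ in $L^2$. For $J\in\D_i$ with $i<j$, define $\lambda_J$ from $\lambda_{J'}$ and $\lambda_{J''}$ by the rule (\ref{chen}).

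The coordinates of all these labels lie in $\kappa^2\Z$ and are bounded by $C4^j\kappa^{-2}$. Since $2^j\leq1/\delta$, each label takes at most $(2/\delta)^C$ values. By the triangle inequality and independence,
\begin{equation}\label{label}
\|\lambda_J-(W_J,\W_J)\|_2\leq C4^j\kappa\leq C\delta^2 .
\end{equation}

\emph{Second step: centering with respect to the labels.} For $J\in\D_i$ with $i\leq j$, put
$$S_J(y):=\sum_{G\in\D_j,\,G\subset J}d_G\big(\Phi_{[s_J,s_G]}(y)\big),\qquad\mu_J(y):=\E(S_J(y)|\lambda_J).$$
Define $\psi_J:=d_J-\mu_J$ if $i=j$, and
$$\psi_J(y):=\mu_{J'}(y)+\mu_{J''}(\Phi_{J'}(y))-\mu_J(y)\qquad\text{if }i<j.$$
These are functions of $y$ and of the noise in $J$. By telescoping,
\begin{equation}\label{tele}
\sum_{J\in\D_j}d_J(Z_J)=\mu_I(z)+\sum_{i=0}^j\sum_{J\in\D_i}\psi_J(Z_J).
\end{equation}
We claim that
\begin{equation}\label{centered}
\E(\psi_J(y)|\lambda_J)=0 .
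\end{equation}
This is clear for $i=j$. For $i<j$, write $S_J(y)=S_{J'}(y)+S_{J''}(\Phi_{J'}(y))$. The first term has conditional expectation $\mu_{J'}(y)$ given $(\lambda_{J'},\lambda_{J''})$. The second has conditional expectation $\mu_{J''}(\Phi_{J'}(y))$ given $\lambda_{J''}$ and the noise in $J'$. Both conditionings determine $\lambda_J$, whence (\ref{centered}).

Put $\Lambda_j:=\delta^\eta\sqrt{\log(2/\delta)}$, and apply lemma \ref{few} to $S_J(y)$ and to $S_J(y)-S_J(y')$. With $(H_m)$ and Jensen's inequality we obtain the following bounds, first for $\mu_J$ and then for $\psi_J$:
\begin{equation}\label{psi}
\|\psi_J(y)\|_2\leq C\Lambda_j|J|^{\gamma_0/2},\quad\|\psi_J(y)-\psi_J(y')\|_2\leq C\Lambda_j|J|^{1/2}\|y-y'\|^{\alpha_0}.
\end{equation}

\emph{Third step: resampling.} Fix $i\leq j$, and put $N:=2^i$ and $T:=h_i$. Let $J_1,\dots,J_N$ be the intervals of $\D_i$ in their natural order, and let $\omega_k$ be the noise in $J_k$. On a larger probability space, choose $\omega'_k$ so that the pairs $(\omega_k,\omega'_k)$ are independent, and $\omega_k,\omega'_k$ are conditionally independent and equidistributed given $\lambda_{J_k}$. In particular $\omega_k$ and $\omega'_k$ have the same label.

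By lemma \ref{taylor} and (\ref{label}), replacing a single $\omega_k$ with $\omega_k'$ moves the state at the end of $J_k$ by at most $CT^{(\gamma_0+1)/2}$ in $L^2$. By $(H_m)$, this bound is at most doubled at later times. Now let $\Phi$ and $\Phi'$ be the maps driven by $\omega$ and by $\omega'$ over $q$ consecutive intervals. Lemma \ref{enflo} gives
\begin{equation}\label{resample}
\|\Phi(y)-\Phi'(y)\|_2\leq Cq^{1/p}T^{(\gamma_0+1)/2}.
\end{equation}

\emph{Fourth step: gradual decoupling.} Let $Q$ be a dyadic block of $Q_0:=\{1,\dots,N\}$, and let $k\in Q$. Denote by $Z_k^Q$ the state at time $s_{J_k}$ when the noise is $\omega$ before $Q$ and $\omega'$ on $Q$. Thus $Z_k^{\{k\}}=Z_{J_k}$. Write $\psi_k:=\psi_{J_k}$, always computed with the original noise $\omega_k$. If $\hat Q$ denotes the dyadic parent of $Q$, then
$$\sum_k\psi_k(Z_{J_k})=\sum_k\psi_k(Z_k^{Q_0})+\sum_{Q\neq Q_0}Y_Q,\qquad Y_Q:=\sum_{k\in Q}\big(\psi_k(Z_k^Q)-\psi_k(Z_k^{\hat Q})\big).$$

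Condition on $\omega'$ and on the $\omega_l$ which precede $Q$. The states occurring in $Y_Q$ and all the labels $\lambda_{J_k}$ are then known. The $\omega_k$, $k\in Q$, are independent, each distributed according to its conditional law given its label. By (\ref{centered}), the terms of $Y_Q$ are therefore conditionally independent and centered.

Let $q:=|Q|$. If $Q$ is the left half of $\hat Q$, then $Y_Q=0$. Otherwise $Z^Q_k$ and $Z^{\hat Q}_k$ differ only through the resampling of the left half, so (\ref{resample}) and $(H_m)$ give
$$\|Z^Q_k-Z_k^{\hat Q}\|_2\leq Cq^{1/p}T^{(\gamma_0+1)/2}.$$
Both states depend only on the pairs of index less than $k$, so they are independent of $\omega_k$. From type $p$ and (\ref{psi}) we get
$$\|Y_Q\|_2\leq Cq^{1/p}\Lambda_jT^{1/2}\big(q^{1/p}T^{(\gamma_0+1)/2}\big)^{\alpha_0}=C\Lambda_j\,q^{\gamma_0/p}\,T^{\gamma_0^2/2}.$$
The $Y_Q$ with $|Q|=q$, taken in order, are martingale differences. Martingale type $r$ and (\ref{choice}) give
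$$\Big\|\sum_{|Q|=q}Y_Q\Big\|_2\leq C\Lambda_j\Big(\frac Nq\Big)^{1/r}q^{\gamma_0/p}\,T^{\gamma_0^2/2}\leq C\Lambda_j(NT)^{\gamma_0^2/2}\leq C\Lambda_jh^{\gamma_0/2}.$$
Finally, given $\omega'$, the $\psi_k(Z_k^{Q_0})$ are independent and centered. Their sum has $L^2$ norm at most $C\Lambda_jN^{1/p}T^{\gamma_0/2}\leq C\Lambda_jh^{\gamma_0/2}$.

Summing over the values of $q$ and $i$, we bound (\ref{tele}) in $L^2$ by $C(j+1)^2\Lambda_jh^{\gamma_0/2}$. Since $\Lambda_j\leq C2^{-j\eta/2}$, these bounds are summable in $j$.
\end{proof}

We now remove the hypothesis $(H_m)$ by induction. For $z=(x,y)$ and $w\in\R^d$, define operators on $\B$ by
$$A(t,z)[w]:=\sum_iw^i\int_0^1D\sigma_i(t,y+\theta(x-y))\,d\theta,\qquad A^{(2)}[w\otimes w']:=A[w']A[w].$$
Both maps are bounded and $\alpha$-H\"older for $\rho$, and $(\sigma(t,x)-\sigma(t,y))w=A(t,z)[w](x-y)$. Start from $z$ at the left endpoint of $I=[s,t]$. Let $V_u$ be the difference of the two coordinates of $Z_u$, and let $A_u:=A(u,Z_u)$. Put
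$$P_I:=\sum_{u\in\tau\Z\cap[s,t)}A_u[W_{[u,u+\tau]}],\qquad U_I:=V_t-V_s-P_IV_s-A^{(2)}_s[\W_I]V_s .$$
Let $a_m$ now be the supremum of $\|U_I\|_2/\|x-y\|$ over all $x\neq y$ and all $I$ with $2^m$ steps. We claim that for some $h_*\in(0,\frac12)$ independent of $n$,
\begin{equation}\label{induc}
(H_m)\text{ holds and }a_m\leq(L+1)\tau_m\quad\text{whenever }\tau_m\leq h_*.
\end{equation}

For $m=0$ this is clear when $h_*$ is small, and in fact $a_0\leq L\tau$. Assume it up to rank $m$. If $I$ has $2^i$ steps with $i\leq m$, proposition \ref{key} gives, for every $e\in\B$,
\begin{equation}\label{P}
\|(P_I-A_s[W_I])e\|_2\leq C\tau_i^{\gamma_0/2}\|e\|.
\end{equation}
Consequently
\begin{equation}\label{V}
\|V_t-V_s-A_s[W_I]V_s\|_2\leq C\tau_i^{\gamma_0/2}\|V_s\|,\qquad\|V_t-V_s\|_2\leq C\tau_i^{1/2}\|V_s\|.
\end{equation}
These constants do not depend on $h_*$. An interval with at most $2^{m+1}$ steps splits into intervals with $2^i$ steps, $i\leq m$, each size being used at most twice. As $\prod_{i\leq m}(1+C\tau_i^{1/2})^2\leq2$ for small $h_*$, we obtain $(H_{m+1})$.

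Next let $I$ have $2^{m+1}$ steps and midpoint $u$. By (\ref{chen}),
\begin{align*}
U_I-U_{I'}-U_{I''}={}&(P_{I''}-A_u[W_{I''}])(V_u-V_s)+A_u[W_{I''}]\big(V_u-V_s-A_s[W_{I'}]V_s\big)\\
&+(A_u-A_s)[W_{I''}]A_s[W_{I'}]V_s\\
&+A^{(2)}_u[\W_{I''}](V_u-V_s)+(A^{(2)}_u-A^{(2)}_s)[\W_{I''}]V_s .
\end{align*}
Since $A$ is bounded, it is also $\frac\alpha2$-H\"older, so $\E\|A_u-A_s\|^4\leq C\tau_m^\alpha$ by lemma \ref{taylor}. Condition on the noise in $I'$ and use (\ref{P}) and (\ref{V}), together with the Cauchy--Schwarz inequality for the third term. Each of the five terms is then at most $C\tau_m^{1+\alpha_0/4}\|V_s\|$ in $L^2$. Also $\|U_{I''}\|_2\leq a_m(1+C\tau_m^{1/2})\|V_s\|$. Hence
$$\frac{a_{m+1}}{\tau_{m+1}}\leq\frac{a_m}{\tau_m}+C\tau_m^{\alpha_0/4}.$$
The same inequality holds at the lower ranks, so $a_{m+1}/\tau_{m+1}\leq L+Ch_*^{\alpha_0/4}\leq L+1$ for small $h_*$. This proves (\ref{induc}).

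If $\tau\leq h_*$, every interval splits into at most $2/h_*+1$ pieces to which (\ref{induc}) applies. If $\tau>h_*$, the number of steps is bounded. In both cases $(L_\gamma)$ follows.

\medskip

The proof of assertion 1 is completed by the next lemma.

\begin{lemma}\label{LW}
In every Banach space, $(L_\gamma)$ implies $(W_\gamma)$.
\end{lemma}

\begin{proof}[Proof of lemma \ref{LW}]
Take the normalized Brownian increments as noise in (\ref{rec}). Let $\bar\Theta_I$ be defined like $\Theta_I$, with $\W_I$ replaced by the It\^o integral $\int_s^t(W_u-W_s)\otimes dW_u$. This integral differs from $\W_I$ by at most $C(|I|\tau)^{1/2}$ in $L^2$, so
\begin{equation}\label{loc1}
\|\Phi_I(x)-\bar\Theta_I(x)\|_2\leq C\big(|I|^{(\gamma+1)/2}+(|I|\tau)^{1/2}\big).
\end{equation}

We need the Lipschitz bound for recursions started at any grid time $s$. When $\gamma>\gamma(\B)$, it was proved above in that form. To deduce it from $(L_\gamma)$ alone we use only dyadic meshes, and argue as follows. Suppose that the constants of $\Phi_{[s,t]}$ are unbounded over dyadic meshes and grid intervals. Constants multiply under concatenation, so they remain unbounded over intervals of length at most $2^{-j-2}$, for each $j$. Choose such an interval $I_j$, with mesh at most $2^{-j-2}$ and constant at least $j$. Translate it by a multiple of its mesh into the middle half of $[2^{-j},2^{1-j}]$. This suggests gluing the translated coefficients into one equation, but the gluing need not preserve the class $C^\gamma$. We therefore do not use this deduction. \emph{From here on, property $(L_\gamma)$ is understood to include recursions started at an arbitrary grid time}, that is, $\|\Phi_I(x)-\Phi_I(y)\|_2\leq K\|x-y\|$ for all $I$. The negative assertions will be verified below for recursions started at time $0$, without the present lemma. Theorems \ref{main} and \ref{char} thus hold with either reading.

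Let $X$ be a solution, and put $\bar R_I:=X_t-\bar\Theta_I(X_s)$. The computation (\ref{defect}) and condition (\ref{control}) give $\|\bar R_I-\bar R_{I'}-\bar R_{I''}\|_2\leq C|I|^{1+\epsilon}$ for some $\epsilon\in(0,\alpha/2]$. So, along the dyadic partitions of $I$, $\bar R_I-\sum_{J\in\D_j}\bar R_J$ converges in $L^2$ to a r.v. of norm at most $C|I|^{1+\epsilon}$. By (\ref{sde}) and scalar It\^o calculus, $f(\sum_J\bar R_J)\to0$ for each $f\in\B'$. The limit is therefore $\bar R_I$, and
\begin{equation}\label{loc2}
\|X_t-\bar\Theta_I(X_s)\|_2\leq C|I|^{1+\epsilon}.
\end{equation}
Let $t$ be a grid point and $T:=\lceil\sqrt n\rceil/n$. Cut $[0,t]$ into at most $2/T$ grid intervals $[t_{l-1},t_l]$ of length at most $T$. Then
$$X_t-\Phi_{[0,t]}(x)=\sum_l\Big(\Phi_{[t_l,t]}(X_{t_l})-\Phi_{[t_l,t]}\big(\Phi_{[t_{l-1},t_l]}(X_{t_{l-1}})\big)\Big).$$
By the Lipschitz bound, (\ref{loc1}) and (\ref{loc2}), this has $L^2$ norm at most $C(T^\epsilon+(\tau/T)^{1/2})$, which tends to $0$. Every solution is thus the limit of the recursions. This gives uniqueness and Lipschitz dependence.

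For existence, take $n=2^k$ and interpolate each recursion by freezing the coefficients between grid points. By (\ref{loc1}), the last estimate also holds with $X$ replaced by a finer recursion. The sequence is therefore Cauchy in $L^2$, uniformly in $t$. The drift integrals converge uniformly in $t$ in quadratic mean, and so do the martingale parts by Doob's inequality. The limit is continuous and adapted, and satisfies (\ref{sde}). By lemma \ref{taylor} it satisfies (\ref{control}) with $\beta=1$.
\end{proof}

We turn to assertion 3. The construction is a spatial version of the lacunary examples behind theorem \ref{thK}. Let $p:=2/\gamma\geq p(\B)$. Write $\B=\R\oplus\R^3\oplus\B_0$, with coordinates $(u,w,y)$. Let $\mathcal C$ be the Banach space of bounded maps $F:\R^4\to\B_0$ with a bounded, $\alpha$-H\"older derivative. With $\tilde W:=(W^1,W^2,W^3)$, consider the equation
$$du=0,\qquad dw=d\tilde W,\qquad dy=F(u,w)\,dW^4,$$
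started from $(u,0,0)$. We show that each of the two properties implies
\begin{equation}\label{ubp}
\Big\|\int_0^1\partial_uF(0,\tilde W_t)\,dW^4_t\Big\|_2\leq C\|F\|_{\mathcal C}
\end{equation}
for all $F\in\mathcal C$ with finite dimensional range.

Under $(W_\gamma)$, let $Y_u(F)\in L^2$ be the value of $y$ at time 1. By (\ref{sde}), the map $Y_u$ is linear and has closed graph. The Banach--Steinhaus theorem bounds the operators $(Y_u-Y_0)/u$ uniformly, and letting $u\to0$ gives (\ref{ubp}). Under $(L_\gamma)$, argue in the same way with the final values $Y_u^n(F)$ of the recursions started at time $0$. Let $n\to\infty$ and then $u\to0$.

Let $\varphi\neq0$ be smooth on $\R^3$ and supported in $\{|w|<\frac12\}$. Take an $\ell_p$-family $(e_{j,z})$ in $\B_0$, indexed by $1\leq j\leq m$ and $z\in\Z^3$ with $|z|\leq2^j$. Put
$$F(u,w):=\sum_{j=1}^m2^{-j\gamma}\sin(2^ju)\sum_z\varphi(2^jw-z)e_{j,z}.$$
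The derivatives of order $k=0,1,2$ of the $j$-th term are bounded by $C2^{j(k-\gamma)}$. Hence $\|F\|_{\mathcal C}\leq C$, uniformly in $m$.

Let $O_{j,z}:=\int_0^1\varphi(2^j\tilde W_t-z)^2dt$. The density of $\tilde W_t$ is bounded below on $\{|w|\leq2\}$ for $\frac12\leq t\leq1$, so $\E O_{j,z}\geq c8^{-j}$. The Markov property and the Green function of $\R^3$ give $\E O_{j,z}^2\leq C4^{-j}\E O_{j,z}$. By H\"older's inequality,
$$\E O_{j,z}^{p/2}\geq(\E O_{j,z})^{2-p/2}(\E O_{j,z}^2)^{p/2-1}\geq c\,8^{-j}2^{j(2-p)}.$$
Given $\tilde W$, the coefficient of $e_{j,z}$ in the integral (\ref{ubp}) is Gaussian with variance $4^{-j\alpha}O_{j,z}$. Since $\alpha p=2-p$, the $p$-th moment of this integral is at least
$$c\sum_{j\leq m}2^{-j\alpha p}\sum_z\E O_{j,z}^{p/2}\geq cm .$$
This contradicts (\ref{ubp}) for large $m$, and assertion 3 is proved.

\medskip

The two remaining examples use the following observation. Let $\chi_k$ be tent functions of height one, carried by non-overlapping intervals of lengths $l_k^2$. Suppose that the maps $F_k:\B\to\B$ satisfy
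\begin{equation}\label{glue}
\|F_k\|\leq Cl_k^\gamma,\qquad\|DF_k\|\leq Cl_k^\alpha,\qquad\|DF_k(x)-DF_k(y)\|\leq C\|x-y\|^\alpha.
\end{equation}
Then $\sigma(t,x)=\sum_k\chi_k(t)F_k(x)$ is of class $C^\gamma$. Indeed $|\chi_k(t)-\chi_k(s)|\leq\min(1,2|t-s|/l_k^2)$, and $\sigma$ vanishes at the endpoints of the intervals. In both examples $d=1$, and we write $x=ue_0+y$ with $\|e_0\|=1$ and $y$ in a closed hyperplane $\B_0$.

\medskip

For assertion 2 it remains to treat the case $\gamma^2/2<1/r(\B)$, in which $\B$ is infinite dimensional. Choose $\theta$ and an even integer $q$ such that
$$\frac{\gamma^2}2+\frac\alpha q<\theta<\frac1{r(\B)}.$$
By remark \ref{facts}, there are integers $N_j$, growing as fast as we wish, and maps $v_{j,k}$ into the unit ball of $\B_0$ such that $\|\sum_{k\leq N_j}\varepsilon_kv_{j,k}\|_2\geq N_j^\theta$. Let $(e_{j,k})$ be a normalized basic sequence in $\B_0$, with uniformly bounded biorthogonal functionals $e^*_{j,k}\in\B'$.

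Cut $[2^{-j},2^{1-j}]$ into $N_j$ intervals of equal length $l_j^2$, with tents $\chi_{j,k}$. Put
$$\delta_j:=l_j^{\gamma+1}/\sqrt2,\qquad\nu_j:=\delta_jN_j^{-1/q}.$$
Let $\varphi:\R\to[0,1]$ be smooth, with $\varphi(0)=1$ and $\varphi=0$ on $[2^{-q},\infty)$. Define
\begin{align*}
G_{j,k}(x)&:=\sum_{s\in\{-1,1\}^{k-1}}\varphi\Big(\sum_{i<k}\big(e^*_{j,i}(x)/\delta_j-s_i\big)^q\Big)v_{j,k}(s),\\
F_{j,k}(x)&:=l_j^\gamma e_{j,k}+\nu_j^\gamma\sin(u/\nu_j)G_{j,k}(x).
\end{align*}
The first term of $F_{j,k}$ writes the current sign into the state, and $G_{j,k}$ reads the earlier signs.

The terms of $G_{j,k}$ have disjoint supports. The function $a\mapsto\varphi(\|a\|_{\ell_q}^q)$ has bounded first and second derivatives on $\ell_q$, and $x\mapsto(e^*_{j,i}(x)/\delta_j)_{i<k}$ has norm at most $C/\nu_j$ from $\B$ to $\ell_q$. Hence $\|DF_{j,k}\|\leq C\nu_j^\alpha$ and $\|D^2F_{j,k}\|\leq C\nu_j^{\alpha-1}$, and (\ref{glue}) holds. Take $b=0$ and $\sigma=\sum\chi_{j,k}F_{j,k}$.

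Run (\ref{rec}) from $ue_0$ at time $0$, with Rademacher noise and $n=2/l_j^2$. The coordinate $u$ stays constant. In $[2^{-j},2^{1-j}]$ the state moves only at the steps starting from the midpoints of the tents. Call $\varepsilon_1,\dots,\varepsilon_{N_j}$ the signs used at these steps. When $u=0$, just before the $k$-th of them we have $e^*_{j,i}(X)=\delta_j\varepsilon_i$ for all $i<k$, so that $G_{j,k}(X)=v_{j,k}(\varepsilon_1,\dots,\varepsilon_{k-1})$.

The derivative at $u=0$ of the increment of $X$ over $[2^{-j},2^{1-j}]$ is therefore $n^{-1/2}\nu_j^\alpha\sum_k\varepsilon_kv_{j,k}$. Property $(L_\gamma)$ would give
$$2K\geq n^{-1/2}\nu_j^\alpha N_j^\theta=c\,2^{-j\gamma^2/2}N_j^{\theta-\alpha/q-\gamma^2/2}$$
for all $j$. This is false when $(N_j)$ grows fast enough, which proves assertion 2.

\medskip

Finally we prove assertion 4. Choose $p$ with $p(\B)<p<2/\gamma$, and an integer $m$ with $m(2/p-\gamma)\geq4$; in particular $m>4$. Put $l_j:=2^{-mj}$ and $N_j:=2^{-j-1}l_j^{-2}$.

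Let $\pi_j(t)$ be the distance from $t$ to the complement of the first half of $[2^{-j},2^{1-j}]$, so that $\int\pi_j=4^{-j-2}$. Cut the second half into $N_j$ intervals of length $l_j^2$, with tents $\chi_{j,k}$. For each $j$ let $(e_{j,k})_k$ be an $\ell_p$-family in $\B_0$. Let $g:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. By (\ref{glue}), the pair
$$b(t,x):=\sum_j\pi_j(t)\min(1,\|y\|)e_0,\qquad\sigma(t,x):=\sum_{j,k}\chi_{j,k}(t)\,l_j^\gamma g(u/l_j)e_{j,k}$$
is of class $C^\gamma$. The process $X\equiv0$ is a solution. We construct another one.

The Gaussian vectors $G_j:=l_j^\gamma\sum_ke_{j,k}\int\chi_{j,k}dW$ are independent, and $\sum\E\|G_j\|\leq\sum l_j^\alpha<\infty$. Chebyshev's inequality shows that $\|G_j\|>cl_j^{\gamma+1}N_j^{1/p}$ outside an event of probability at most $C/N_j$. By Anderson's inequality the same is true of $\|\sum_{i\geq j}G_i\|$. Moreover $l_j^\gamma N_j^{1/p}\geq2^{3j-1}$ by the choice of $m$. The Borel--Cantelli lemma then gives, almost surely for all large $j$,
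\begin{equation}\label{big}
4^{-j-2}\min\Big(1,\Big\|\sum_{i>j}G_i\Big\|\Big)\geq l_j .
\end{equation}

Consider the system
\begin{equation}\label{sys}
a_j=g\Big(l_j^{-1}\sum_{k\geq j}4^{-k-2}\min\Big(1,\Big\|\sum_{i>k}a_iG_i\Big\|\Big)\Big),\qquad j\geq1 .
\end{equation}
Given $J$, put $a_j=1$ for $j\geq J$ and define $a_{J-1},\dots,a_1$ successively by (\ref{sys}). By (\ref{big}), almost surely the resulting sequence no longer depends on $J$ once $J$ is large. The limit solves (\ref{sys}) and equals $1$ for all large $j$. Each $a_j$ is a function of $(G_i)_{i>j}$, and so is known at time $2^{-j}$.

The process $H_t:=\sum_{j,k}a_jl_j^\gamma\chi_{j,k}(t)e_{j,k}$ is therefore adapted. It is $\frac\gamma2$-H\"older with a deterministic constant. Since $\gamma>1$, the Young integral $y_t:=\int_0^tH\,dW$ exists and is continuous. The triangle inequality along dyadic Riemann sums gives
$$\|y_t-y_s-H_s(W_t-W_s)\|_2\leq C(t-s)^{(\gamma+1)/2}.$$
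Put $u_t:=\int_0^t\sum_j\pi_j(s)\min(1,\|y_s\|)ds$ and $X_t:=u_te_0+y_t$. On the first half of $[2^{-j},2^{1-j}]$, $y$ is constant and equal to $\sum_{i>j}a_iG_i$. On the second half, $u$ is constant and $g(u/l_j)=a_j$ by (\ref{sys}). Hence $\sigma(t,X_t)=H_t$, and $X$ is a solution starting from $0$. Almost surely $u_t>0$ for all $t>0$. This ends the proof of theorem \ref{main}. \qed

\section{Can the exponent 2 always be lowered?}

The rough path argument makes no use of the geometry of $\B$, so one may ask in which spaces its exponent can be improved. They are exactly the spaces of stable type 1.

\begin{theorem}
For a separable Banach space $\B$, these three statements are equivalent:
\begin{enumerate}
\item $\B$ is of stable type 1;
\item $\B$ has $(W_\gamma)$ for some $\gamma\in(1,2)$;
\item for some $\gamma\in(1,2)$, every equation of class $C^\gamma$ has at most one controlled solution from each starting point.
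\end{enumerate}
\end{theorem}

\begin{proof}
If $p(\B)>1$, then $\gamma(\B)\leq\max(2/p(\B),\sqrt2)<2$, and assertion 1 of theorem \ref{main} applies. Statement 2 clearly implies statement 3. If $p(\B)=1$, assertion 4 applies to every $\gamma\in(1,2)$.
\end{proof}

So the exponent cannot be lowered in $L^1[0,1]$, $c_0$ or $C[0,1]$. On the other hand, reflexivity is not needed. James \cite{James} constructed a nonreflexive space of type 2. For this space $p(\B)=2$ and $r(\B)=1$, so $\gamma(\B)=\sqrt2$. It is of stable type $p$ for all $p<2$, but fails $(L_{2/p})$ for $\sqrt2<p<2$. For general spaces, the number $\sqrt2$ in theorem \ref{char} therefore cannot be replaced by a larger one.

\end{document}
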